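# Sample-Efficient Learning from a Teacher for Action Schemas with Arbitrary Outcome Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher's traces make deterministic STRIPS efficiently learnable. Published guarantees for probabilistic STRIPS require the outcomes of an action to be known, independent, or few. We remove these requirements for fully observable tasks with horizon $H$. Each execution of an action may draw a fresh deterministic operator from an arbitrary unknown distribution.

Let $L$ be the logarithm of the number of *deterministic* domains in the schema language. We give an agent that learns from traces alone. If the teacher demonstrates exactly when the agent's success probability is more than $\epsilon$ below its own, this happens at most $HL/(2\epsilon^2)$ times in expectation. If the teacher always demonstrates and never fails, the agent fails at most $2HL$ times in expectation.

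For STRIPS with $A$ actions, $P$ predicates and constant arities, these bounds are $O(APH/\epsilon^2)$ and $O(APH)$. Both are optimal up to constants when $\epsilon$ is small and $A$, $H$ and $1/\epsilon$ are polynomial in $P$. In the same class, learning without a teacher, estimating the transition model, and predicting the teacher's actions each take exponentially many samples. The upper bounds extend to web services that create anonymous objects. They concern samples, not running time.

## Introduction

Walsh and Littman (2008) explained why a teacher helps an agent that is learning *action schemas*. Deterministic STRIPS can force exponentially many mistakes on an agent that only experiments. An agent that is shown solution traces makes a number of mistakes linear in the length of the domain description. They left probabilistic operators aside and named richer languages as a goal.

Randomness raises a basic difficulty. A tower of blocks can fall in exponentially many ways, and a web service can return exponentially many correlated responses. Each outcome has a short description, but the distribution over outcomes does not. No agent can estimate that distribution from polynomially many samples. Theoretical work on schema learning has therefore restricted it.

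We show that no restriction is needed if the aim is to reach goals as often as the teacher does. With fully observed states and a finite horizon, the number of mistakes is governed by the horizon and the description length of *one outcome per action*. This holds for every finite schema language, every sequence of tasks, and every teacher, optimal or not. Our agent learns neither the model nor the teacher's policy. It keeps weights on imagined sequences of outcomes, and it chooses its policy so that no trace can increase the total weight. We prove matching lower bounds for STRIPS and then carry the upper bounds over to web services.

## Learning Probabilistic STRIPS Operators

We define the problem for a general schema language, with STRIPS as the main case. We show that raw experience is insufficient even when all preconditions are known. We then present the algorithm that learns from a teacher and show that its bounds are tight.

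### Probabilistic STRIPS Operators

A *language* assigns to each of $A$ actions a known finite set $\Omega_a$ of *outcomes*. An outcome is a deterministic operator: it maps a state and a grounding of $a$ to a successor state. Every state has a finite, nonempty set of grounded actions.

A *domain* assigns to each action an unknown distribution $p_a$ on $\Omega_a$. Every execution of $a$ draws a fresh, independent outcome from $p_a$. The agent sees the full state, but it is not told which outcome was drawn. We write
$$\Omega=\prod_a\Omega_a,\qquad p=\prod_a p_a,\qquad L=\ln|\Omega|.$$
For $\omega\in\Omega$, we write $\omega(s,u)$ for the successor of state $s$ under grounded action $u$.

In *probabilistic STRIPS* there are $P$ predicates, and actions and predicates have arities at most $m$ and $n$, both constant. The set $\Omega_a$ contains every triple of lists (PRE, ADD, DEL) over the at most $Pm^n$ fluents of $a$. An outcome whose precondition fails leaves the state unchanged. This includes the usual case in which all outcomes share one unknown precondition. Thus
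$$L\le APm^n\ln 8,$$
although a domain has exponentially many free parameters. Conditional and quantified effects also fit the definition: if each outcome is encoded by $b$ bits, then $L\le Ab\ln2$.

### Probabilistic STRIPS Learning Problem

The agent knows the language and the horizon $H$. The domain is fixed, and episode $t$ proceeds as follows.

1. An initial state $s_1$ and a goal $\mathcal G$ are presented. They, and the set of objects, may depend arbitrarily on earlier episodes.
2. The agent announces a policy.
3. The teacher chooses its own policy and decides whether to demonstrate. If it does, the episode is *taught*.
4. The agent runs its policy. In a taught episode it then receives a *trace* $(s_1,u_1,\dots,u_H,s_{H+1})$, an independent run of the teacher's policy.

Policies may be randomized and may depend on the history. The teacher may know $p$, but it cannot foresee outcomes or discard an unlucky run. We treat goal states as absorbing, so a run *fails* if $s_{H+1}\not\models\mathcal G$. Let $F_t$ and $F_t^*$ be the failure probabilities of the agent's and the teacher's policies.

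**Definition 1.** *Episode $t$ is an* $\epsilon$-mistake *if $F_t>F_t^*+\epsilon$. A teacher is* corrective *if it demonstrates exactly in these episodes.*

This adapts the plan-prediction mistakes of Walsh and Littman along the lines of Walsh et al. (2010). Unlike the deterministic definition, it does not require the agent to recognize unreachable goals. We also treat teachers who demonstrate without judging the agent.

### Prior Work on Probabilistic STRIPS Learning

Pasula, Zettlemoyer, and Kaelbling (2007) learn probabilistic rules heuristically and collect complicated outcomes into an unmodeled "noise" outcome. Walsh et al. (2009) learn the probabilities of known outcomes. Juba and Stern (2022) assume that fluents change independently. Deng and Juba (2026) allow unknown correlated outcomes and obtain polynomial bounds when their number is constant. The last two results also provide polynomial running time and safety guarantees, which ours do not.

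General results on learning from a teacher usually require that something be predictable. Abbeel and Ng (2005), Walsh et al. (2010), Ross and Bagnell (2012), and Uehara and Sun (2022) rely on predicting successor distributions. Behavior cloning relies on predicting the teacher's actions (Foster, Block, & Misra 2024). Proposition 1 shows that both take exponentially many samples here. Our domains are also MDPs with unobserved exogenous noise, for which Wan et al. (2024) give exploration bounds polynomial in $|\Omega|$. Our bounds are logarithmic in $|\Omega|$.

The closest methods match values instead of distributions. Syed and Schapire (2007) use multiplicative weights to compete with a teacher under an unknown mixture of rewards. Joshi et al. (2025) study one-step problems with a finite reward class, and our case $H=1$ is close to these two results. Swamy et al. (2021) and Xie et al. (2021) give offline guarantees in terms of policy and value classes, for tasks drawn from a fixed distribution. Vemula et al. (2023) fit a model to value moments using the agent's own runs as well as the teacher's. Our second algorithm builds on their decomposition. Our main algorithm needs no runs of its own, no policy class and no task distribution.

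### Learning from Raw Experience

Walsh and Littman showed that deterministic effects can be learned without a teacher when the preconditions are known. This fails for random effects.

Our lower bounds use the fact that adding a true fluent is invisible. Consider an array of bits $x_{j,i}$ in $k$ blocks $j=1,\dots,k$, and fluents $Bit_{j,i,b}$ for $b\in\{0,1\}$. A *roll* is an action that draws $x$ and adds $Bit_{j,i,x_{j,i}}$ for all $j,i$.

A state has *window* $(i_1,\dots,i_k)$ if the false $Bit$ fluents are exactly the $2k$ fluents $Bit_{j,i_j,b}$. Rolling there reveals only the bits $y_j=x_{j,i_j}$. Afterward, the positive conjunction $Shows_{j,b}=\bigwedge_i Bit_{j,i,b}$ holds if and only if $y_j=b$.

**Theorem 1.** *Let $\epsilon\le1/8$. There is a family of propositional probabilistic STRIPS domains, with known preconditions and $A,H=O(P)$, on which every agent without a teacher makes $2^{\Omega(P)}$ $\epsilon$-mistakes in expectation in the worst case, measured against an optimal policy.*

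*Proof.* Let $i$ range over $\{0,1\}$. Initially only a token $Tok_1$ is true. The actions are:

- $pick_{j,i}$ requires and deletes $Tok_j$. It adds $Tok_{j+1}$, $Bit_{j,1-i,0}$ and $Bit_{j,1-i,1}$.
- The roll requires and deletes $Tok_{k+1}$. It also adds $Par_{0,0}$.
- $read_{j,c,b}$ requires $Par_{j-1,c}$ and $Shows_{j,b}$. It adds $Par_{j,c\oplus b}$.

The goal is $Par_{k,0}$ and $H=2k+1$, so $A,P,H=\Theta(k)$. The agent chooses a window and rolls once. It can then reach the goal exactly when $y$ has even parity.

Draw a secret $\kappa\in\{0,1\}^k$ uniformly, and let $x$ be uniform subject to $\bigoplus_j x_{j,\kappa_j}=0$. Window $\kappa$ always succeeds. Every other window shows a uniform $y$ and succeeds with probability at most $1/2$.

Until the agent rolls at $\kappa$, its observations can be coupled with those from a uniform $x$, which do not depend on $\kappa$. It therefore rolls at $\kappa$ in episode $t$ with probability at most $t2^{-k}$. A policy that is not an $\epsilon$-mistake rolls at $\kappa$ with probability at least $3/4$. So each episode $t\le2^{k-1}$ is a mistake with probability at least $1/3$. □

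### Learning with a Teacher

A *scenario* is a sequence $z=(z_1,\dots,z_H)\in\Omega^H$ that fixes the outcomes at every step, as in Ng and Jordan (2000). The agent keeps a positive weight $w(z)$ on each scenario. A scenario gains weight when the teacher's action would have served better in it than the agent's own choice. It is not discarded for contradicting an observed transition, since it represents a different draw from $p$.

Fix an episode and a parameter $\beta\in(0,1)$. A *node* at step $h$ is a history $\tau=(s_1,u_1,\dots,s_h)$ in which every transition is possible under some $\omega\in\Omega$. The nodes form a finite tree with leaves at step $H+1$. We write $\tau us$ for the child of $\tau$ reached by action $u$ and successor $s$.

Given a policy $\pi$, set $W^z(\tau)=1$ at a leaf that satisfies the goal, and $W^z(\tau)=\beta$ at any other leaf. At a node at step $h\le H$, set
$$W^z(\tau,u)=W^z\big(\tau\,u\,z_h(s_h,u)\big),\qquad W^z(\tau)=\sum_u\pi(u\mid\tau)\,W^z(\tau,u).$$
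These values lie in $[\beta,1]$. For fixed $\pi$, the value $W^z(\tau)$ depends on $z$ only through $z_h,\dots,z_H$.

Next, pass the weights down the tree. The root has weights $w$, and for every successor $s$,
$$w_{\tau us}(z)=w_\tau(z)\,\frac{W^z(\tau,u)}{W^z(\tau)}.\tag{1}$$

**Definition 2.** *A policy is* balanced *for $w$ if, at every internal node $\tau$ and for every action $u$,*
$$\sum_z w_\tau(z)\frac{W^z(\tau,u)}{W^z(\tau)}\le\sum_z w_\tau(z).$$

The values are computed from the leaves and the weights from the root, and both depend on $\pi$. So the existence of a balanced policy needs proof. At a single node, balance is the optimality condition for a log-optimal portfolio (Cover & Thomas 2006). A fixed-point argument gives this condition at all nodes at once.

**Lemma 1.** *A balanced policy exists for every episode and all positive weights $w$.*

*Proof.* The policies form a finite product of simplices. For a policy $\pi$, an internal node $\tau$, and a distribution $x$ on the actions at $\tau$, let
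$$f_\tau(x;\pi)=\sum_z w_\tau(z)\ln\sum_u x(u)W^z(\tau,u),$$
where $w_\tau$ and $W^z$ are computed from $\pi$. Since $W^z\ge\beta>0$, this function is continuous in $(x,\pi)$. It is concave in $x$.

Hence the map $\pi\mapsto\prod_\tau\arg\max_x f_\tau(x;\pi)$ has a closed graph and nonempty convex values. Such a map from a compact convex subset of Euclidean space to its subsets has a fixed point (Kakutani 1941).

At a fixed point $\pi$, the derivative of $f_\tau(\cdot\,;\pi)$ at $\pi(\cdot\mid\tau)$, in the direction of the point mass on $u$, is nonpositive. That derivative is
$$\sum_z w_\tau(z)\,\frac{W^z(\tau,u)-W^z(\tau)}{W^z(\tau)}.$$
So $\pi$ is balanced. □

**Algorithm 1** ScenarioLearn$(\beta,w_0)$

```
1: w := w0
2: for each episode (s1, G) do
3:   announce a policy that is balanced for w
4:   if the teacher gives a trace then
5:     w := the weights that (1) assigns to the trace's leaf
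```

For rational $\beta$ and $w_0$, balance is a finite system of polynomial inequalities with algebraic coefficients. Line 3 is therefore computable, though we do not claim it is efficient.

**Theorem 2.** *Let $w_0$ be positive with total weight at most $1$, and let*
$$D=\mathbb E_{z\sim p^H}\ln\frac{p^H(z)}{w_0(z)},\qquad \lambda=\ln\frac1\beta.$$
*For every language, domain, teacher, sequence of episodes and $T$, ScenarioLearn satisfies*
$$\mathbb E\sum_{\text{taught }t\le T}\Big[-\ln\big(1-(1-\beta)F_t\big)-\lambda F_t^*\Big]\le D.$$
*If $w_0$ is the uniform distribution, then $D\le HL$.*

*Proof.* We track the potential
$$\Psi(w)=\mathbb E_{z\sim p^H}\ln\frac{w(z)}{w_0(z)},$$
which starts at $0$. Here $z$ is only a variable of summation. It is unrelated to the outcomes drawn in any run.

*The potential is at most $D$.* A trace is a path in the tree. By balance, the total weight does not increase along any edge, even one whose action $\pi$ never takes. So $\sum_z w(z)\le1$ at all times. By Jensen's inequality,
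$$\Psi(w)=D+\mathbb E_{z\sim p^H}\ln\frac{w(z)}{p^H(z)}\le D+\ln\sum_z w(z)\le D.$$

*The gain from one trace.* Condition on everything up to step 3 of a taught episode $t$. This fixes both policies. Define
$$\Phi(\tau)=\mathbb E_{z\sim p^H}\ln W^z(\tau).$$
Let $\tau$ be a node at step $h\le H$. The value of $W^z$ at any given child of $\tau$ depends only on $z_{h+1},\dots,z_H$, and these are independent of $z_h$. Therefore
$$\mathbb E_{z\sim p^H}\ln W^z(\tau,u)=\mathbb E_{\omega\sim p}\,\Phi\big(\tau\,u\,\omega(s_h,u)\big).\tag{2}$$

Let $\tau_1,\dots,\tau_{H+1}$ be the nodes of the trace. The real successor is also produced by a fresh draw from $p$. So the right side of (2) at $(\tau_h,u_h)$ equals $\mathbb E[\Phi(\tau_{h+1})\mid\tau_h,u_h]$. By (1), the increase in potential is
$$\Delta\Psi=\sum_{h=1}^H\Big(\mathbb E[\Phi(\tau_{h+1})\mid\tau_h,u_h]-\Phi(\tau_h)\Big).$$
In expectation over the trace, this sum telescopes:
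$$\mathbb E\,\Delta\Psi=\mathbb E\,\Phi(\tau_{H+1})-\Phi(\tau_1)=-\lambda F_t^*-\Phi(\tau_1).$$

Running $\pi$ in a scenario drawn from $p^H$ has the same law as running it in the domain. Hence $\mathbb E_zW^z(\tau_1)=1-(1-\beta)F_t$, and Jensen's inequality gives
$$\Phi(\tau_1)\le\ln\big(1-(1-\beta)F_t\big).$$
So $\mathbb E\,\Delta\Psi$ is at least the summand in the theorem. Untaught episodes leave $\Psi$ unchanged, and summing over $t\le T$ proves the inequality. For uniform $w_0$, we have $D\le\ln|\Omega|^H=HL$. □

Theorem 2 has the form of the weighted majority bound (Littlestone & Warmuth 1994), with the teacher in place of the best expert. The teacher need not belong to any class known to the agent.

**Corollary 1.** *ScenarioLearn has the following guarantees.*

1. *If the teacher always demonstrates and never fails, and $\beta=1/2$, the expected total number of failures is at most $2D$.*
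2. *If the teacher is corrective and $\lambda=4\epsilon$, the expected total number of $\epsilon$-mistakes is at most $D/(2\epsilon^2)$.*
3. *If the teacher always demonstrates, $w_0$ is uniform and $\lambda=\sqrt{8HL/T}$, then $\mathbb E\sum_{t\le T}(F_t-F_t^*)\le\sqrt{HLT/2}$.*

*For probabilistic STRIPS with uniform $w_0$, $D=O(APm^nH)$, regardless of the numbers of outcomes and objects.*

*Proof.* Part 1 follows from $-\ln(1-x)\ge x$. For the others, Hoeffding's lemma for a Bernoulli variable of mean $F$ gives
$$-\ln\big(1-(1-e^{-\lambda})F\big)\ge\lambda F-\lambda^2/8.$$
Each summand in Theorem 2 is thus at least $\lambda(F_t-F_t^*)-\lambda^2/8$. This gives part 3. With $\lambda=4\epsilon$, the summand is at least $2\epsilon^2$ on every mistake, which gives part 2. In parts 1 and 2, let $T\to\infty$. □

Part 3 also gives an offline learner. Suppose we have $T$ logged traces of a fixed demonstrator on independent tasks from one distribution. Run the algorithm through the log and keep the weights from the start of a uniformly random episode. On a fresh task, the resulting policy's expected failure probability exceeds the demonstrator's by at most $\sqrt{HL/(2T)}$.

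A different choice of $w_0$ lets the agent benefit when there are few outcomes, without being told so.

**Corollary 2.** *There is a $w_0$, depending only on the language and $H$, such that whenever each $p_a$ has at most $r_a$ outcomes,*
$$D\le\sum_a\Big(\min\{r_a,H\}\ln(2|\Omega_a|)+\min\{(r_a-1)\ln H,\ H\ln2\}\Big).$$

*Proof.* Let $w_0$ be a product over actions. Suppose a sequence in $\Omega_a^H$ has $R$ distinct entries and $M$ distinct rearrangements. Give it weight
$$\Big[(2|\Omega_a|)^R\tbinom{H-1}{R-1}M\Big]^{-1}.$$
There are $\binom{|\Omega_a|}{R}\binom{H-1}{R-1}$ multisets of size $H$ with $R$ distinct entries, so the weights sum to at most $\sum_R2^{-R}\le1$.

The sequence has probability at most $1/M$ under $p_a^H$. Action $a$ therefore contributes at most $\mathbb E\big[R\ln(2|\Omega_a|)+\ln\binom{H-1}{R-1}\big]$ to $D$. Finally, $R\le\min\{r_a,H\}$ and $\binom{H-1}{R-1}\le\min\{H^{R-1},2^H\}$. □

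For deterministic STRIPS this gives $D=O(APm^n)$ with no dependence on $H$, the order of Walsh and Littman's bound.

### Example

Take $H=1$, two actions *left* and *right*, and just two scenarios. In the first only *left* reaches the goal, and in the second only *right* does. Let $\beta=1/2$.

With weights $(1/2,1/2)$, the balanced policy flips a fair coin, and both scenarios have value $3/4$. Suppose the teacher plays *left*. The weights are multiplied by $4/3$ and $2/3$, giving $(2/3,1/3)$, and the balanced policy now plays *left*. Another *left* changes nothing. A *right* would multiply the weights by $1/2$ and $2$, again preserving their sum.

So the agent repeats the teacher's latest action. It matches the teacher's success rate without estimating how often either action works.

### Limits of Learning with a Teacher

The first two bounds of Corollary 1 cannot be improved for STRIPS, even by an agent that also learns from its own runs. In particular, the factor $H$ is necessary.

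**Theorem 3.** *For every integer $d\ge1$ there is a constant $C$ with the following property. Let $P\ge C$, $C\le A\le P^d$, $3\le H\le P^d$ and $P^{-d}\le\epsilon\le1/C$. For every agent, each of the following occurs in some probabilistic STRIPS domain with at most $A$ actions, at most $P$ predicates, arities at most $2$ and known preconditions.*

1. *With an optimal corrective teacher, the agent makes at least $APH/(C\epsilon^2)$ $\epsilon$-mistakes in expectation.*
2. *With a teacher who always demonstrates and never fails, the agent fails at least $APH/C$ times in expectation.*

*Proof.* Let $\ell=3d+1$ and $k=\ell+1$. We use $k$ blocks of $\nu=\lfloor P/(4k)\rfloor$ bits. Let $B$ be the largest odd integer with $2B+1\le H$, so $B\ge H/6$. Constants below may depend on $d$.

*The common construction.* The objects of an episode are the nodes of two layered branching programs, each of which reads $B$ symbols from $\{0,1\}^k$. Static predicates $Entry(X)$, $Next_y(X,Y)$ and $Win(X)$ describe their start nodes, edges and accepting nodes. The $Bit$ predicates are unary, and all objects start with the same window. Initially a token $Start$ is true. The actions are:

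- $guess(X)$ requires $Start$ and $Entry(X)$. It replaces $Start$ by $At(X)$.
- $roll_a(X)$ requires $At(X)$, replaces it by $Rolled(X)$, and rolls on $X$. It also requires propositions spelling out $a$ in binary, so an episode can enable a single $a$. There are $A'=A-2^k-1$ such actions.
- $move_y(X,Y)$ requires $Rolled(X)$, $Next_y(X,Y)$, and $Shows_{j,y_j}(X)$ for all $j$. It replaces $Rolled(X)$ by $At(Y)$.

The goal is $\exists X\,At(X)\wedge Win(X)$. For large $C$, this uses at most $P$ predicates and $A'\ge A/2$.

The agent must choose a program before any roll. After that it can only proceed or waste steps. Its success probability is at most the probability that the chosen program accepts $B$ independent views through the window, with equality if it wastes no steps.

In both parts, the domain is determined by independent uniform secret bits, one per episode. The law of the view in an episode, and the better program, will depend only on that episode's bit. Hence the bit is independent of all earlier episodes, and of the policy that the agent announces.

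*Part 1.* Write bits as $\pm1$. Set
$$\gamma=7\epsilon/\sqrt B,\qquad K=\lfloor9^{-\ell}\gamma^{-2}\rfloor.$$
For large $C$ we have $K=\Theta(H/\epsilon^2)$ and $1\le K\le P^{3d}\le\nu^\ell$. Fix a set $\mathcal J\subseteq[\nu]^\ell$ of size $K$. There is an episode, with secret $\sigma_{a,i,J}$, for each $a\le A'$, $i\le\nu$ and $J\in\mathcal J$. It enables $roll_a$ and has window $(J,i)$.

The first $\ell$ blocks, denoted $v$, are uniform. Let $\chi_J(v)=\prod_jv_{j,J_j}$. We claim that for each $a,i$ there is a function $f_{a,i}(v)\in[-1,1]$ such that
$$\mathbb E[f_{a,i}\chi_J]=\gamma\sigma_{a,i,J}\quad(J\in\mathcal J),$$
and $f_{a,i}$ is orthogonal to every other multilinear monomial of degree at most $\ell$.

The claim follows from a standard duality argument (see Rudin 1960). Bonami's lemma states that $\|g\|_4^4\le9^\ell\|g\|_2^4$ for a polynomial $g$ of degree at most $\ell$ in uniform signs (O'Donnell 2014). Together with Hölder's inequality $\|g\|_2^2\le\|g\|_1^{2/3}\|g\|_4^{4/3}$, it gives $\|g\|_2\le3^\ell\|g\|_1$. On these polynomials, therefore,
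$$\Big|\gamma\sum_{J\in\mathcal J}\sigma_{a,i,J}\,\mathbb E[g\chi_J]\Big|\le\gamma\sqrt K\,\|g\|_2\le\|g\|_1.$$
By the Hahn–Banach theorem, this linear functional of $g$ extends to all functions with the same bound. The extension has the form $g\mapsto\mathbb E[f_{a,i}\,g]$ with $|f_{a,i}|\le1$, which proves the claim.

Under $roll_a$, draw each bit $x_{k,i}$ with conditional mean $f_{a,i}(v)$. In episode $(a,i,J)$ the view then has law
$$\Pr[y]=2^{-k}\Big(1+\gamma\sigma_{a,i,J}\prod_jy_j\Big).$$
For $b=\pm1$, let program $b$ accept when the majority of the $B$ products $\prod_jy_j$ equals $b$.

Let $\Delta(\gamma)$ be the acceptance probability of the right program minus that of the wrong one. Then $\Delta(0)=0$. For $\gamma^2B\le1$, differentiating the binomial tail gives
$$\Delta'(\gamma)=B\binom{B-1}{(B-1)/2}2^{-(B-1)}(1-\gamma^2)^{(B-1)/2}\ge\frac{B}{\sqrt{2B}}\cdot\frac12\ge\frac{\sqrt B}{3}.$$
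So $\Delta(\gamma)\ge7\epsilon/3>2\epsilon$.

For at least one value of the secret, the announced policy chooses the right program with probability at most $1/2$. It is then an $\epsilon$-mistake. The expected number of mistakes is at least $A'\nu K/2=\Omega(APH/\epsilon^2)$.

*Part 2.* Write bits as $0$ and $1$. Let $M=\lfloor B^{1/\ell}\rfloor$, so $2M\le\nu$ for large $C$. In each of the first $\ell$ blocks, label $2M$ of the positions by $[M]\times\{0,1\}$. There is a secret $\sigma_{a,i,J}$ for each $a\le A'$, $i\le\nu$ and $J\in[M]^\ell$.

The action $roll_a$ draws a uniform label $(I_j,\theta_j)$ independently for each block $j\le\ell$, and sets only that bit of the block to $1$. With $I=(I_1,\dots,I_\ell)$, it sets
$$x_{k,i}=\sigma_{a,i,I}\oplus\theta_1\oplus\dots\oplus\theta_\ell.$$
Episode $(a,i,J)$ enables $roll_a$ and has window $((J_1,0),\dots,(J_\ell,0),i)$.

If $I\ne J$, then some $\theta_j$ has no effect on $y_1,\dots,y_\ell$, and it makes $y_k$ uniform. So the law of the view depends only on $\sigma_{a,i,J}$. With probability $(2M)^{-\ell}\ge2^{-\ell}/B$ we have $y_1=\dots=y_\ell=1$, and in that case $y_k=\sigma_{a,i,J}$.

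Let program $b$ reject exactly when some view has $y_1=\dots=y_\ell=1$ and $y_k\ne b$. The right program never rejects. The wrong one rejects with probability at least $1-\exp(-2^{-\ell})$. The agent therefore fails with constant probability in each of $A'\nu M^\ell=\Omega(APH)$ episodes.

In both parts, some fixed choice of the secrets attains the average. □

The next result shows that Theorem 2 cannot be obtained by learning an accurate model or by copying the teacher. It also shows that full observability cannot simply be dropped.

**Proposition 1.** *For each $k$ there are distributions over probabilistic STRIPS domains, with $A,P,H=O(k)$, with the following properties.*

1. *After at most $2^{k-1}$ transitions, every estimate of the successor distribution at a fixed state and action has expected total variation error at least $1/4$.*
2. *Every predictor of an optimal teacher's first action makes at least $2^{k-1}$ errors in expectation.*
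3. *If two fluents are hidden from both agent and teacher, every agent fails $\Omega(2^k)$ times in expectation, although the teacher always demonstrates and never fails.*

*Proof.* For part 1, let $f:\{0,1\}^k\to\{0,1\}$ be a uniformly random function. Let an action write $(c,f(c))$, for uniform $c$, into fluents that start false. A fraction $\alpha\le1/2$ of the strings $c$ have been seen. Suppose the estimate gives these strings total mass $\mu$. Its expected overlap with the true distribution is at most $\min\{\alpha,\mu\}+(1-\mu)/2\le3/4$.

For part 2, remove the $pick$ actions from the domain of Theorem 1. Have one episode start in each window $\kappa\in\{0,1\}^k$. The agent's first action irrevocably chooses between $Par_{0,0}$ and $Par_{0,1}$ and enables the roll, which now adds neither. Take $H=k+2$. Give $x$ the density
$$1+2^{-k}\sum_\kappa\sigma_\kappa(-1)^{\sum_jx_{j,\kappa_j}}$$
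relative to the uniform distribution, with independent uniform signs $\sigma_\kappa$. The view through $\kappa$ depends only on $\sigma_\kappa$, which determines the unique optimal first action. So each prediction is wrong with probability at least $1/2$.

For part 3, allow the action from part 1 once per episode, and hide the two fluents that record $f(c)$. The agent then commits irrevocably to a bit $b$. A final action reaches the goal, and it requires both that commitment and the hidden fluent for $b$. A teacher who knows $f$ never fails. Each episode reveals at most two values of $f$. So in each of the first $2^{k-2}$ episodes the agent meets a new $c$ with probability at least $1/2$, and it fails with probability at least $1/4$. □

## Web Service Description Learning

We now turn to services that create objects. Here one often wants a description that can be given to a planner, and ScenarioLearn does not supply one. We show that an agent that also uses its own runs can maintain a description, at the cost of a constant factor in the bound $HL/(2\epsilon^2)$.

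### Probabilistic STRIPS+WS

Walsh and Littman's language STRIPS+WS lets an action create up to $N$ objects. In our probabilistic version, an outcome consists of PRE and DEL lists over the parameters, a number of new objects that is at most $N$, and an ADD list over the parameters and the new objects. A response in which two outputs coincide is simply another outcome, so coincidences are random rather than adversarial. We have
$$|\Omega_a|\le(N+1)\,8^{P(m+N)^n}.$$

We drop two assumptions of STRIPS+WS. New objects carry arbitrary fresh names, and fluents are reported in no fixed order. A service may also be applied to its own outputs, to any depth that the horizon allows. Goals mention only initial objects and existential variables.

### Prior Work on Learning Descriptions

Walsh and Littman bound the mistakes for deterministic STRIPS+WS by combining traces with experience. They use the fixed ordering to match new objects across calls.

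The algorithm below follows the value moment matching of Vemula et al. (2023). Combining their decomposition with ordinary exponential weights would give a bound quadratic in $H$. We obtain the optimal linear dependence by transforming values concavely on the teacher's run and convexly on the agent's. This plays the role of the total variance argument in reinforcement learning (Azar, Osband, & Munos 2017).

### Learning Descriptions with Traces and Experience

Let $0<\epsilon\le1$, and set
$$c=\frac\epsilon4,\qquad\eta=\frac c{5H},\qquad\phi(v)=v-cv^2,\qquad\psi(v)=v+cv^2.$$
Given a distribution $q$ on $\Omega$, the planner returns a greedy policy for the values
$$V_{H+1}(s)=\mathbf 1[s\models\mathcal G],\qquad V_h(s)=\max_u\mathbb E_{\omega\sim q}V_{h+1}(\omega(s,u)).$$
For a trace $(s_h,u_h)$ and a run $(s'_h,u'_h)$ of the agent, define
$$Y_h(\omega)=V_{h+1}(\omega(s_h,u_h)),\qquad Y'_h(\omega)=V_{h+1}(\omega(s'_h,u'_h)),$$
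$$g(\omega)=\sum_{h=1}^H\big[\phi(Y_h(\omega))-\psi(Y'_h(\omega))\big].$$

**Algorithm 2** DescriptionLearn$(\epsilon)$

```
1: q := the uniform distribution on Ω
2: for each episode (s1, G) do
3:   plan in q, then announce and run the resulting policy
4:   if the teacher gives a trace then
5:     multiply each q(ω) by exp(η g(ω)) and normalize
```

Each term of $g$ involves the outcome of a single action. So $q$ remains a product over actions, and it is a domain in the given language. It may have exponentially many outcomes, and it need not be close to $p$.

**Theorem 4.** *For every language and domain, DescriptionLearn with a corrective teacher makes at most $40HL/\epsilon^2$ $\epsilon$-mistakes in expectation.*

*Proof.* Consider a taught episode. Let
$$\bar g=g-\mathbb E_qg,\qquad S=\sum_h\big(\mathrm{Var}_qY_h+\mathrm{Var}_qY'_h\big).$$
We have $|\bar g|\le2H$, so $|\eta\bar g|\le1$. Both $\phi$ and $\psi$ are increasing and $3/2$-Lipschitz on $[0,1]$. Cauchy–Schwarz over the $2H$ terms gives $\mathbb E_q\bar g^2\le5HS$.

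Since $e^x\le1+x+x^2$ for $|x|\le1$, the update lowers the relative entropy $\mathrm{KL}(p\|q)$ by
$$\eta\,\mathbb E_p\bar g-\ln\mathbb E_qe^{\eta\bar g}\ge\eta\,(\mathbb E_p\bar g-cS).$$

The agent's actions are greedy for $V$, and the teacher's actions can do no better in $q$. Hence
$$\mathbb E_q\phi(Y_h)\le\phi(V_h(s_h))-c\,\mathrm{Var}_qY_h,\qquad\mathbb E_q\psi(Y'_h)=\psi(V_h(s'_h))+c\,\mathrm{Var}_qY'_h.$$
The variance terms cancel $cS$, leaving
$$\mathbb E_p\bar g-cS\ge\sum_h\big[\mathbb E_p\phi(Y_h)-\phi(V_h(s_h))\big]-\sum_h\big[\mathbb E_p\psi(Y'_h)-\psi(V_h(s'_h))\big].$$

Both runs draw their outcomes from $p$, so both sums telescope in expectation. With $v=V_1(s_1)$, the right side has expectation
$$(1-c)(1-F_t^*)-\phi(v)-(1+c)(1-F_t)+\psi(v)\ge F_t-F_t^*-2c>\frac\epsilon2.$$
Each mistake thus lowers $\mathrm{KL}(p\|q)$ by at least $\eta\epsilon/2=\epsilon^2/(40H)$ in expectation. The relative entropy starts at no more than $L$ and is never negative. □

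**Corollary 3.** *In probabilistic STRIPS+WS with horizon $H$ and a corrective teacher, both algorithms achieve $O\big(AP(m+N)^nH/\epsilon^2\big)$ expected $\epsilon$-mistakes, with anonymous, unordered outputs and nested calls.*

*Proof.* Identify states that differ only by a renaming of created objects, and fix a representative of each class. On seeing a state, the agent finds an isomorphism to its representative. It translates its own actions, and the teacher's, through this isomorphism.

The class of the successor is determined by the representative, the translated action and the outcome. Whether the goal holds is determined by the class. So the general setting applies to classes, with $L=O(AP(m+N)^n)$. Now apply Corollary 1 with uniform $w_0$, and Theorem 4. □

## Conclusions

With a teacher, full observability and a finite horizon, every finite deterministic schema language remains learnable under arbitrary independent randomization of its actions. The number of mistakes is linear in the horizon and in the description length of a deterministic domain. For probabilistic STRIPS, in the parameter range of Theorem 3, the optimal number of $\epsilon$-mistakes is $\Theta(APH/\epsilon^2)$. Traces alone attain this bound, while raw experience alone needs exponentially many episodes.

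Neither of our algorithms runs in polynomial time. The main question left open is which natural classes of domains and goals allow a balanced policy to be approximated efficiently.
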